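# A Short Geometric Proof of the Convexity Criterion for Generalized Log-Exp Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Psi,\phi_1,\dots,\phi_n$ be convex and twice differentiable on an open interval, with $\Psi$ strictly increasing, and let $w_1,\dots,w_n>0$. Provided that $\Psi^{-1}(\sum_i w_i\phi_i(x_i))$ is well defined, its convexity is characterized by a known differential inequality. This note gives a short proof of that characterization in which no Hessian matrix is computed. It suffices to treat quadratic polynomials. For these, apart from trivial cases, the function is $\sqrt{\|u\|^2+\kappa}$ in suitable affine coordinates, and the inequality says that $\kappa\ge0$. With the conventions stated below, the proof also covers vanishing second derivatives and does not need strict convexity of the $\phi_i$.

**Key Words:** Convexity, log-exp function, generalized mean, osculating quadric, differential inequality.

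**AMS Subject Classifications:** 26B25, 52A41, 90C25

## 1 Introduction

Throughout, $\|\cdot\|$ is the Euclidean norm on $R^n$, $R^n_{++}$ is the set of vectors with positive components, and $\Omega\subset R$ is an open interval. The log-exp function $\log(\sum_i e^{x_i})$ and the $p$-norms on $R^n_{++}$ are instances of the *generalized log-exp function*

$$\Gamma_w(x)=\Psi^{-1}\Big(\sum_{i=1}^n w_i\phi_i(x_i)\Big),\qquad x\in\Omega^n. \tag{1}$$

Here $w\in R^n_{++}$, the inner functions $\phi_i:\Omega\to R$ are convex and twice differentiable, and the outer function $\Psi:\Omega\to R$ is convex, twice differentiable and strictly increasing. We always assume that the sum in (1) lies in $\Psi(\Omega)$, so that $\Gamma_w$ is well defined.

When is $\Gamma_w$ convex? For weighted means, where $\Psi=\phi_1=\dots=\phi_n$ and $\sum_i w_i=1$, the question goes back to Hardy, Littlewood and Pólya [5, Theorem 106]. Later treatments include Chudziak et al. [2], Páles and Pasteczka [6], and Bakhtin and Tsarev [1]. Related questions on sums of functions of separate variables were studied by Debreu and Koopmans [4] and by Crouzeix and Lindberg [3].

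For general $\Psi$ and strictly convex $\phi_i$, the answer is the main theorem of [7] (Theorem 2.1 there; see also Zhao, Fang and Li [8]). It states that $\Gamma_w$ is convex if and only if

$$\Psi''(y)\sum_{i=1}^n w_i\frac{[\phi_i'(x_i)]^2}{\phi_i''(x_i)}\le[\Psi'(y)]^2,\qquad y=\Gamma_w(x), \tag{2}$$

for all $x\in\Omega^n$.

The proof in [7] computes the Hessian of $\Gamma_w$ and eliminates the derivatives of $\Psi^{-1}$. It then obtains sufficiency from a weighted Cauchy–Schwarz estimate and necessity from the maximization of a Rayleigh quotient. The shortest earlier route known to us is the one written out for means in [1, Section 3 and Lemma 10], which carries over to (1). One computes the second derivative along a line, estimates it by the Cauchy–Schwarz inequality, and for the converse substitutes the direction with components $\phi_i'/\phi_i''$ and factors the result.

We show that these calculations can be skipped. At a given point, the question involves only derivatives of order at most two, so all the functions may be taken to be quadratic. In the nondegenerate case, the graph of $\Gamma_w$ then lies on a cone or a hyperboloid, and (2) says that it is not a hyperboloid of one sheet. Replacing a surface by an osculating quadric is a classical device of differential geometry, but we have not seen it applied to this criterion. The criterion itself is not new.

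Section 2 contains the proof, Section 3 gives two examples, and Section 4 compares the argument with the earlier ones.

## 2 Necessary and Sufficient Conditions for Convexity

We begin with the function to which the problem will be reduced.

**Lemma 2.1.** *Let $\kappa\in R$. At any point $u\in R^n$ with $\|u\|^2+\kappa>0$, the Hessian of $v(u)=\sqrt{\|u\|^2+\kappa}$ is positive semidefinite if and only if $\kappa\ge0$.*

**Proof.** If $\kappa\ge0$, then $v(u)$ is the length of the vector $(u,\sqrt\kappa)$, so $v$ is convex by the triangle inequality. If $\kappa<0$, then $u\ne0$. On the ray from the origin through $u$ we have $v=\sqrt{s^2+\kappa}$, where $s$ is the distance to the origin, and $d^2v/ds^2=\kappa/v^3<0$. $\square$

Even a strictly convex function, such as $t^4$, may have a vanishing second derivative. To give (2) a meaning at such points, we set

$$0/0=0,\qquad a/0=+\infty\ \ (a>0),\qquad 0\cdot(+\infty)=0. \tag{3}$$

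These conventions play no role when every $\phi_i''$ is positive.

**Theorem 2.1.** *Let $\Omega\subset R$ be an open interval and $w\in R^n_{++}$. Let $\Psi,\phi_1,\dots,\phi_n:\Omega\to R$ be convex and twice differentiable, with $\Psi$ strictly increasing, and suppose that $\Gamma_w$ is well defined on $\Omega^n$. Then $\Gamma_w$ is convex on $\Omega^n$ if and only if (2), read with the conventions (3), holds for all $x\in\Omega^n$.*

**Proof.** Since $\Psi$ is convex and strictly increasing on an open interval, $\Psi'>0$. Hence $\Psi^{-1}$ and $\Gamma_w$ are twice differentiable. It therefore suffices to fix $\bar x\in\Omega^n$ and show that the Hessian of $\Gamma_w$ at $\bar x$ is positive semidefinite if and only if (2) holds at $\bar x$.

*Reduction to quadratics.* Put $\bar y=\Gamma_w(\bar x)$. By the chain rule and the rule for differentiating an inverse, the Hessian at $\bar x$ depends only on the values and first two derivatives of $\phi_i$ at $\bar x_i$ and of $\Psi$ at $\bar y$. The same is true of (2). So we may replace these functions by their second-order Taylor polynomials and work near $(\bar x,\bar y)$, where $\Psi'$ is still positive. From now on, $\Psi''$ and the $\phi_i''$ are nonnegative constants.

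*The main case.* Suppose that these constants are all positive. Make the increasing affine changes of variable

$$v=\frac{\Psi'(y)}{\sqrt{\Psi''}}>0,\qquad u_i=\sqrt{\frac{w_i}{\phi_i''}}\;\phi_i'(x_i),$$

which do not affect positive semidefiniteness of the Hessian. They complete the squares: up to additive constants, $\Psi(y)=v^2/2$ and $w_i\phi_i(x_i)=u_i^2/2$. Thus the equation $\Psi(y)=\sum_i w_i\phi_i(x_i)$, which defines $\Gamma_w$, becomes

$$v=\sqrt{\|u\|^2+\kappa} \tag{4}$$

for some constant $\kappa$. Inequality (2) becomes $\|u\|^2\le v^2$, that is, $\kappa\ge0$. Lemma 2.1 now gives the required equivalence.

*Vanishing second derivatives.* If $\Psi''=0$, then (2) holds, and $\Gamma_w$ is convex because $\Psi^{-1}$ is affine and increasing. Now let $\Psi''>0$, define $v$ as above, and suppose that some $\phi_i$ is affine. If this $\phi_i$ is not constant, then (2) fails. Also $v$, as a function of $x_i$ alone, is the square root of a nonconstant affine function, so its second derivative is negative. If instead every affine $\phi_i$ is constant, the corresponding variables drop out of both $\Gamma_w$ and (2). The main case then applies to the remaining variables; if none remain, both conditions hold trivially. $\square$

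**Remark 2.1.** Continuity of the second derivatives is not needed. A twice differentiable function of one variable is convex exactly when its second derivative is nonnegative, and the Hessian test follows by restriction to line segments.

**Remark 2.2.** The proof explains the form of (2). In the main case, the constant in (4) is

$$\kappa=\frac{[\Psi'(\bar y)]^2}{\Psi''(\bar y)}-\sum_{i=1}^n w_i\frac{[\phi_i'(\bar x_i)]^2}{\phi_i''(\bar x_i)}. \tag{5}$$

The graph of the original function $\Gamma_w$ has second-order contact at $(\bar x,\bar y)$ with the quadric $v^2-\|u\|^2=\kappa$. For $n\ge2$, this quadric is a hyperboloid of two sheets if $\kappa>0$, a cone if $\kappa=0$, and a saddle-shaped hyperboloid of one sheet if $\kappa<0$.

## 3 Two examples

The first example shows that the familiar members of the family lie exactly on the borderline.

**Example 3.1.** Let $\Psi=\phi_1=\dots=\phi_n=\phi$, where either $\phi(t)=e^t$ on $R$, or $\phi(t)=t^p$ on $(0,\infty)$ with $p>1$. In both cases $[\phi']^2/\phi''$ is a constant multiple of $\phi$, so (5) gives $\kappa=0$ at every point. Thus the weighted log-exp function and the weighted $p$-norms on $R^n_{++}$ are convex for the same reason. To second order at each point, and up to affine changes of variable, they are the Euclidean norm.

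All three quadrics occur in the next family.

**Example 3.2.** Let $n\ge2$, $c\ge-1$ and $\Omega=(0,\infty)$. Take $w_i=1$, $\Psi(t)=e^t$ and $\phi_i(t)=e^t+c/n$, so that

$$\Gamma_w(x)=\log\Big(c+\sum_{i=1}^n e^{x_i}\Big).$$

By (5), $\kappa=c$ at every point. Hence $\Gamma_w$ is convex on $\Omega^n$ if and only if $c\ge0$.

## 4 Final remarks

The earlier proofs discussed in Section 1 derive a formula for the second derivative of $\Gamma_w$ and then work on that formula twice, once to estimate it and once to find an extremal direction. The proof above needs neither the formula nor the concavity of $\Psi^{-1}$. One change of variables turns both implications into a statement about the sign of $\kappa$. In the main case, the only calculations are completing the square in a one-variable quadratic and differentiating $\sqrt{s^2+\kappa}$.

The one inequality taken for granted is the Euclidean triangle inequality. It is equivalent to the Cauchy–Schwarz inequality, which the earlier proofs also take for granted. The gain is therefore in the calculations removed and in the geometric meaning given to (2), rather than in weaker prerequisites.
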